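\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\toP}{\xrightarrow{P}}

\title{A Two-Moment Proof of the Bernstein--von Mises Theorem for Bayesian Smoothed Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bernstein--von Mises theorem of Liu, Li and Pang for Bayesian smoothed quantile regression rests on uniform convergence of the sample Hessian and on a general concentration theorem. The shortest alternative we know, the convexity method, also passes through uniform convergence of a random criterion. We give a self-contained proof without this step. Methodologically, the likelihood ratio with its linear term removed is a product of independent factors in $(0,1]$, and one elementary bound on its first two moments yields both the Gaussian limit and an integrable envelope. Theoretically, the argument needs no assumption on the sample Hessian, no lower bound on the bandwidth and no continuity of the kernel, and it allows a misspecified quantile function. Posterior consistency follows from the same bound. Two conditions that the original analysis uses without listing them are made explicit, and examples show that neither can be omitted.
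\end{abstract}

\section{Introduction}

Quantile regression \citep{KB} describes how covariates act on the whole conditional distribution of a response. Its usual Bayesian version exponentiates the check loss \citep{YM}. Bayesian smoothed quantile regression (BSQR), introduced by \citet{LLP}, uses instead the convolution-smoothed loss of \citet{FGH} and \citet{HPTZ}. Its main theoretical guarantee is a Bernstein--von Mises (BvM) theorem: centered at the smoothed estimator and scaled by $\sqrt n$, the posterior approaches a normal law in total variation. This is Theorem~2 of \citet{LLP}, and their Theorem~1 is posterior consistency.\footnote{Numbering and assumption labels refer to the version of the preprint that contains the BvM theorem.}

Existing proofs treat the center and the tails of the posterior separately. \citet{LLP} prove consistency of the estimator by a uniform law of large numbers, expand around it under assumed uniform convergence of the sample Hessian, and refer to \citet{GGV} for the tails. The general theorems of \citet{CH} and \citet{KV} require a uniform local expansion together with a separation or concentration condition. That of \citet{Miller} requires a cubic remainder bound that is uniform in $n$.

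The most economical route we know is the convexity method of \citet{Pollard} and \citet[Section~4B]{HP}. \citet{Brunel} has recently used convexity to obtain total variation limits for log-concave posteriors. These papers treat a fixed loss, but the method adapts to BSQR. One proves a pointwise quadratic expansion, makes it uniform on compact sets by the convexity lemma, locates the minimizer, derives a linear lower bound for the tails, and integrates on the event where these estimates hold.

We replace the pointwise expansion, the convexity lemma and the tail bound by a single inequality, Proposition~\ref{prop:moment}, which follows from Jensen's inequality and $e^{u}\ge 1+u$. Ordinary dominated convergence then gives the normal approximation on the whole parameter space at once. The estimator enters only at the end, where it is located by a change of variables. No supremum of a random function is estimated in this proof, and no result from M-estimation or posterior asymptotics is invoked.

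Several ingredients are borrowed. Splitting the loss into a linear term and a small remainder goes back, for absolute loss, to \citet{Pollard} and \citet{Knight}. Bounding moments of a likelihood ratio pointwise and then integrating is the method of \citet{IH}; see also \citet{GGS}. For the unsmoothed check loss, \citet{SR} bound a small power of the likelihood ratio and obtain the $\sqrt n$ contraction rate. Our observation is that after the linear term is removed, such a bound is sharp enough to identify the limit as well. The step that locates the estimator is an integrated form of Lemma~2 of \citet{HP}, and is related to the stability of log-concave densities studied by \citet{CS}. The consistency proof follows the scheme of \citet{Schwartz}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:cons} gives the moment bound and consistency, Section~\ref{sec:bvm} gives the BvM theorem, and Section~\ref{sec:disc} discusses the method. Appendix~A contains the proofs. Appendix~B contains two counterexamples and an extension, none of which the proofs use.

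\section{The smoothed quantile regression model}\label{sec:model}

\subsection{Technical foundation: A bounded nonnegative remainder}

Fix $\tau\in(0,1)$ and let $\rho_\tau(e)=e\{\tau-\mathbb I(e<0)\}$. Let $K$ be a bounded probability density with finite second moment and distribution function $F_K$, and put $K_h(v)=h^{-1}K(v/h)$ for $h>0$. The smoothed loss $L_h=\rho_\tau*K_h$ has derivative
\[
\Psi_h(e)=F_K(e/h)-(1-\tau),
\]
so it is convex and $1$-Lipschitz. By Taylor's formula, its first-order remainder is
\begin{equation}\label{eq:D}
D_h(e,s):=L_h(e-s)-L_h(e)+s\Psi_h(e)=s^2\int_0^1(1-u)K_h(e-us)\dd u .
\end{equation}
In particular, for every bandwidth,
\begin{equation}\label{eq:Dbound}
0\le D_h(e,s)\le |s|\,\Big|\int_{e-s}^{e}K_h(v)\dd v\Big|\le |s|.
\end{equation}

\subsection{The posterior and its population counterpart}

Let $(y_i,x_i)$, $i\le n$, be i.i.d.\ copies of $(y,x)\in\R\times\R^d$. For a fixed scale $\theta>0$ and a prior density $\pi$, the BSQR posterior is
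\[
\pi_n(\beta)\propto e^{-\theta S_n(\beta)}\pi(\beta),\qquad S_n(\beta)=\sum_{i=1}^n L_h(y_i-x_i^\top\beta).
\]
Let $\hat\beta_h$ be any measurable minimizer of $S_n$ over $\R^d$. The minimum is attained because $L_h(e)\to\infty$ as $|e|\to\infty$ and the residual vectors form a closed set. The population risk and Hessian are
\[
R_h(\beta)=\E[L_h(y-x^\top\beta)-L_h(y)],\qquad
\cH_h(\beta)=\E[K_h(y-x^\top\beta)\,xx^\top].
\]
Subtracting $L_h(y)$ avoids a moment condition on $y$. The pseudo-true parameter $\beta_h^*$ is the minimizer of $R_h$.

\section{Moment control and posterior consistency}\label{sec:cons}

\begin{assumption}[Basic conditions]\label{as:1}
Write $\varepsilon=y-x^\top\beta_0$.
\begin{enumerate}[label=\textbf{\textup{(B\arabic*)}}]
\item \textbf{Target:} $\beta_0$ is interior to a compact set $\cB\subset\R^d$, and $\E[x\{\tau-\mathbb I(\varepsilon<0)\}]=0$.
\item \textbf{Errors:} For some $\delta\in(0,\infty]$, the law of $\varepsilon$ given $x$ has a density $f(\cdot\mid x)$ on $(-\delta,\delta)$. It is continuous at $0$, and $\E\sup_{|v|<\delta}f(v\mid x)<\infty$.
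\item \textbf{Covariates:} $\|x\|\le M$, and $H:=\E[f(0\mid x)\,xx^\top]$ is positive definite.
\item \textbf{Smoothing:} $K$ is as in Section~\ref{sec:model}, and $h=h_n\to0$.
\item \textbf{Prior:} $\pi$ is a density on $\cB$ that gives positive mass to every neighborhood of $\beta_0$.
\end{enumerate}
\end{assumption}

\citet{LLP} take $\varepsilon$ independent of $x$; this is introduced in their Section~2.1 and used in the proof of their Theorem~1. Their conditions (A1)--(A5) then imply (B1)--(B5), with $H=f_\varepsilon(0)\,\E[xx^\top]$. Condition (B1) says only that $\beta_0$ minimizes the expected check loss, as in \citet{ACF}, so the true conditional quantile need not be linear.

\begin{proposition}[Growth of the population risk]\label{prop:risk}
Under Assumption~\ref{as:1}, $\beta_h^*$ exists and is unique for large $n$, and $\beta_h^*\to\beta_0$. There is $c>0$ such that, for large $n$,
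\[
R_h(\beta)-R_h(\beta_h^*)\ge c\,\|\beta-\beta_h^*\|^2\qquad\text{for all }\beta\in\cB .
\]
\end{proposition}

Put $A=(\theta H)^{-1/2}$ and use the local coordinate $t$ given by $\beta=\beta_h^*+At/\sqrt n$. Let $T_n$ be the set of $t$ for which $\beta\in\cB$, and let $e_i=y_i-x_i^\top\beta_h^*$. By Eq.~\eqref{eq:D}, the likelihood ratio factors as
\[
\Lambda_n(t):=e^{-\theta\{S_n(\beta)-S_n(\beta_h^*)\}}=e^{Z_n^\top t}\,G_n(t),
\]
where
\[
Z_n=\frac{\theta}{\sqrt n}\sum_{i=1}^n\Psi_h(e_i)Ax_i,\qquad
G_n(t)=\prod_{i=1}^n\exp\{-\theta D_h(e_i,x_i^\top At/\sqrt n)\}.
\]
Finally, set $\mu_n(t)=n\theta\{R_h(\beta_h^*+At/\sqrt n)-R_h(\beta_h^*)\}$ and $C=\theta M\|A\|$.

\begin{proposition}[Two-sided moment bound]\label{prop:moment}
Under Assumption~\ref{as:1} and for large $n$, we have $\E\|Z_n\|^2\le C^2$ and
\begin{equation}\label{eq:moment}
e^{-k\mu_n(t)}\le \E\,G_n(t)^k\le\exp\Big\{-\frac{k\mu_n(t)}{1+kC\|t\|/\sqrt n}\Big\},\qquad t\in\R^d,\quad k=1,2.
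\end{equation}
In particular, for some $\kappa>0$ not depending on $n$,
\begin{equation}\label{eq:envelope}
\E\,G_n(t)\le e^{-\kappa\|t\|^2},\qquad t\in T_n .
\end{equation}
\end{proposition}

\begin{theorem}[Posterior consistency]\label{thm:cons}
Under Assumption~\ref{as:1}, $\int_U\pi_n(\beta)\dd\beta\toP1$ for every neighborhood $U$ of $\beta_0$.
\end{theorem}

\noindent These three results are proved in Appendix~A.1.

\section{Limiting distribution and scope of the assumptions}\label{sec:bvm}

For fixed $t$, the two exponents in Eq.~\eqref{eq:moment} are asymptotically equivalent. The inequality that controls the tails therefore also determines the limit.

\begin{assumption}[Conditions for the normal limit]\label{as:2}
Assumption~\ref{as:1} holds, together with the following.
\begin{enumerate}[label=\textbf{\textup{(B\arabic*)}},start=6]
\item \textbf{Prior at the target:} $\pi$ is bounded, and is continuous and positive at $\beta_0$.
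\item \textbf{Bandwidth or tails:} At least one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $nh^4\to0$;
\item $|u|K(u)\to0$ as $|u|\to\infty$, or \textup{(B2)} holds with $\delta=\infty$.
\end{enumerate}
\end{enumerate}
\end{assumption}

\begin{theorem}[Bernstein--von Mises theorem]\label{thm:bvm}
Let $p_n$ be the posterior density of $\vartheta=\sqrt n(\beta-\hat\beta_h)$, and let $\phi(\cdot\,;0,\Sigma)$ be the $N(0,\Sigma)$ density. Under Assumption~\ref{as:2},
\begin{equation}\label{eq:bvm}
\int_{\R^d}\big|p_n(\vartheta)-\phi\big(\vartheta;0,(\theta H)^{-1}\big)\big|\dd\vartheta\toP0 .
\end{equation}
The matrix $H$ may be replaced by $\cH_h(\beta_h^*)$ if and only if $\cH_h(\beta_h^*)\to H$. This convergence holds under \textup{(B7b)}.
\end{theorem}

\noindent The proof is in Appendix~A.2.

\begin{remark}[Comparison with the original statement]
Theorem~2 of \citet{LLP} is Eq.~\eqref{eq:bvm} with $\cH_h(\beta_h^*)$ in place of $H$, under their conditions \textup{(A1)--(A7)}, which include \textup{(B7a)}. Their analysis uses two further facts. The proof of their Theorem~2 takes the prior density to be positive at the target. The proof of their Theorem~1, and the example after their Corollary~1, take the population Hessian to converge to $H$. Neither fact follows from \textup{(A1)--(A7)}, and Appendix~B.1 shows that the printed statement can fail when either is missing. With these two facts, it is contained in Theorem~\ref{thm:bvm}. The kernel condition in \textup{(B7b)}, which is that of \citet{Parzen}, holds for all four kernels they use.
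\end{remark}

\begin{remark}[Conditions that are not needed]
We do not use uniform convergence of the sample Hessian, the condition $nh^2\to\infty$, a moment of $\varepsilon$, or continuity or symmetry of $K$. Thus the uniform kernel, which the original theorem excludes, is covered. Under \textup{(B7b)} the bandwidth may tend to zero at any rate.
\end{remark}

\section{Discussion}\label{sec:disc}

The randomness of the BSQR likelihood is carried by a score $Z_n$ with bounded variance and a product $G_n$ of independent factors in $(0,1]$. Two moments of $G_n$, computed one parameter value at a time, give the normal limit, because total variation is an integral and expectation commutes with it. The argument also gives the linear representation $\sqrt n(\hat\beta_h-\beta_h^*)=AZ_n+o_p(1)$. Its limitation is that it relies on a Lipschitz loss and bounded covariates, both of which belong to the BSQR setting. For general convex losses, or a target on the boundary, the methods of \citet{HP} and \citet{Brunel} go further.

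\appendix
\section*{Appendix A: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1\quad Proofs for moment control and consistency}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
We have $\nabla R_h(\beta)=-\E[x\Psi_h(y-x^\top\beta)]$. Taking expectations in Eq.~\eqref{eq:D} gives
\begin{equation}\label{eq:taylor}
R_h(\beta+v)-R_h(\beta)-v^\top\nabla R_h(\beta)=\int_0^1(1-u)\,v^\top\cH_h(\beta+uv)\,v\dd u .
\end{equation}
Let $\cH_h^\circ(\beta)\preceq\cH_h(\beta)$ be the contribution of the event $\{|\varepsilon|<\delta\}$ to $\cH_h(\beta)$, and set $f(\cdot\mid x)=0$ outside $(-\delta,\delta)$. By dominated convergence,
\begin{equation}\label{eq:near}
\cH_h^\circ(\beta)=\E\Big[xx^\top\!\int K(u)\,f\big(x^\top(\beta-\beta_0)+hu\mid x\big)\dd u\Big]\to H
\quad\text{as }(h,\beta)\to(0,\beta_0).
\end{equation}
So there are $\lambda,r>0$ with $\cH_h(\beta)\succeq2\lambda I$ for $\|\beta-\beta_0\|\le2r$ and large $n$. Keeping only $u\le\min(1,r/\|v\|)$ in Eq.~\eqref{eq:taylor}, we obtain
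\begin{equation}\label{eq:growth}
R_h(\beta+v)-R_h(\beta)\ge v^\top\nabla R_h(\beta)+\lambda\|v\|\min(\|v\|,r),
\qquad\|\beta-\beta_0\|\le r,\ v\in\R^d .
\end{equation}
By (B1) and $\mathbb P(\varepsilon=0)=0$, we have $b_n:=\|\nabla R_h(\beta_0)\|/\lambda\to0$. Once $b_n<r$, Eq.~\eqref{eq:growth} at $\beta_0$ shows that $R_h(\beta_0+v)>R_h(\beta_0)$ for $\|v\|>b_n$. Hence a minimizer $\beta_h^*$ exists within $b_n$ of $\beta_0$. The gradient vanishes there and $\cB$ is bounded, so Eq.~\eqref{eq:growth} at $\beta_h^*$ gives uniqueness and the quadratic bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
Since $\nabla R_h(\beta_h^*)=0$, the i.i.d.\ summands of $Z_n$ are centered. Their norms are at most $C/\sqrt n$, so $\E\|Z_n\|^2\le C^2$.

Let $\xi=k\theta D_h(e_1,x_1^\top At/\sqrt n)$, so that $\E\,G_n(t)^k=(\E e^{-\xi})^n$. The vanishing gradient gives $n\E\xi=k\mu_n(t)$, and Eq.~\eqref{eq:Dbound} gives $0\le\xi\le b:=kC\|t\|/\sqrt n$. Thus $e^{-\xi}\le1/(1+\xi)\le1-\xi/(1+b)$. Together with Jensen's inequality, this yields
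\[
e^{-\E\xi}\le\E e^{-\xi}\le1-\frac{\E\xi}{1+b}\le e^{-\E\xi/(1+b)} .
\]
Taking $n$-th powers proves Eq.~\eqref{eq:moment}. On $T_n$, the ratio $\|t\|/\sqrt n$ is bounded and $\mu_n(t)\ge c\theta\|At\|^2$ by Proposition~\ref{prop:risk}. This proves Eq.~\eqref{eq:envelope}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
There are $c_1,c_2>0$ such that, for large $n$, the coordinate $t$ of every $\beta\in\cB\setminus U$ satisfies $c_1\sqrt n\le\|t\|\le c_2\sqrt n$. By Eq.~\eqref{eq:envelope}, Fubini's theorem and Markov's inequality,
\[
\int_{\cB\setminus U}\Lambda_n(t)\pi(\beta)\dd\beta
\le e^{c_2\sqrt n\|Z_n\|}\int_{\cB\setminus U}G_n(t)\pi(\beta)\dd\beta
=e^{O_p(\sqrt n)}\,O_p\big(e^{-\kappa c_1^2n}\big).
\]
Fix $\eta>0$ with $2\theta M\eta<\kappa c_1^2$. Since $L_h$ is $1$-Lipschitz and $\beta_h^*\to\beta_0$, for large $n$ we have $\Lambda_n(t)\ge e^{-2\theta M\eta n}$ on the ball $\|\beta-\beta_0\|\le\eta$. This ball has positive prior mass, so the posterior mass of $\cB\setminus U$ tends to zero in probability.
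\end{proof}

\subsection*{A.2\quad Proofs for the normal limit}

We first compute the deterministic limit of $\mu_n$.

\begin{lemma}[Limiting curvature]\label{lem:mu}
Under Assumption~\ref{as:2}, $\mu_n(t)\to\|t\|^2/2$ for every $t$. Under \textup{(B7b)}, also $\cH_h(\beta_h^*)\to H$.
\end{lemma}

\begin{proof}
Apply Eq.~\eqref{eq:taylor} with $\beta=\beta_h^*$ and $v=At/\sqrt n$. By Eq.~\eqref{eq:near}, the event $\{|\varepsilon|<\delta\}$ contributes $\theta t^\top AHAt/2+o(1)=\|t\|^2/2+o(1)$ to $\mu_n(t)$, and $H+o(1)$ to $\cH_h(\beta_h^*)$. If $\delta=\infty$, we are done.

On $\{|\varepsilon|\ge\delta\}$ and for large $n$, the kernel $K_h$ is evaluated only at points $w$ with $|w|\ge\delta/2$. Under (B7a), Eq.~\eqref{eq:Dbound} and Chebyshev's inequality bound the contribution of this event to $\mu_n(t)$ by
\[
C\|t\|\sqrt n\int_{|w|\ge\delta/2}K_h(w)\dd w=O(\sqrt n\,h^2)\to0 .
\]
Under (B7b), its contributions to both $\mu_n(t)$ and $\cH_h(\beta_h^*)$ are at most a constant times
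\[
\sup_{|w|\ge\delta/2}K_h(w)\le\frac2\delta\sup_{|u|\ge\delta/(2h)}|u|K(u)\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
Define
\[
\gamma(t)=e^{-\|t\|^2/2},\qquad g_n(t)=\gamma(Z_n)\Lambda_n(t),\qquad
w_n(t)=\frac{\pi(\beta_h^*+At/\sqrt n)}{\pi(\beta_0)} .
\]
The posterior density of $t$ is proportional to $w_ng_n$. The weights $w_n$ are nonrandom and uniformly bounded, vanish outside $T_n$, and tend to $1$ pointwise.

\emph{Step 1: Normal approximation.}
Fix $t$. Eq.~\eqref{eq:moment} and Lemma~\ref{lem:mu} give $\E\,G_n(t)\to\gamma(t)$ and $\E\,G_n(t)^2\to\gamma(t)^2$, so $G_n(t)\to\gamma(t)$ in mean square. Hence $\E|w_n(t)G_n(t)-\gamma(t)|\to0$. By Eq.~\eqref{eq:envelope}, this expectation is at most a constant times $e^{-\kappa\|t\|^2}+\gamma(t)$. Fubini's theorem and dominated convergence now give, for every $a>0$,
\[
\E\int e^{a\|t\|}\,|w_n(t)G_n(t)-\gamma(t)|\dd t\to0 .
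\]
We have
\[
w_n(t)g_n(t)-\gamma(t-Z_n)=\gamma(Z_n)\,e^{Z_n^\top t}\,\{w_n(t)G_n(t)-\gamma(t)\},
\]
where $\gamma(Z_n)\le1$, and $\|Z_n\|\le a$ with probability at least $1-C^2/a^2$. As $a$ is arbitrary,
\begin{equation}\label{eq:L1}
\int|w_n(t)g_n(t)-\gamma(t-Z_n)|\dd t\toP0 .
\end{equation}
In particular $\int w_ng_n\toP\int\gamma$. The posterior law of $t$ is therefore within $o_p(1)$ of $N(Z_n,I)$ in total variation.

\emph{Step 2: Centering at the estimator.}
Let $\hat t$ be the local coordinate of $\hat\beta_h$. The function $g(t)=g_n(Z_n+t)$ is log-concave and is maximized at $m=\hat t-Z_n$. Fix $\eta>0$. Eq.~\eqref{eq:L1} holds in particular for the uniform prior on $\cB$, for which $w_n$ is the indicator of $T_n$. Since $Z_n=O_p(1)$ and $T_n$ eventually contains any given ball,
\[
J_n:=\int_{\|t\|\le4\eta}|g(t)-\gamma(t)|\dd t\toP0 .
\]
Suppose that $\|m\|\ge6\eta$. Put $\alpha=3\eta/\|m\|\le1/2$ and $t'=(1-\alpha)t+\alpha m$. Moving toward the maximizer cannot decrease $g$, so $g(t')\ge g(t)$. For $\|t\|\le\eta$ we have $2\eta\le\|t'\|\le4\eta$, and so
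\[
e^{-\eta^2/2}-e^{-2\eta^2}\le\gamma(t)-\gamma(t')\le|g(t)-\gamma(t)|+|g(t')-\gamma(t')| .
\]
Integrate over $\|t\|\le\eta$. The left side gives a fixed positive number. The right side gives at most $(1+2^d)J_n$, because $t\mapsto t'$ has Jacobian $(1-\alpha)^d\ge2^{-d}$. Hence $\mathbb P(\|m\|\ge6\eta)\to0$, that is, $\hat t-Z_n\toP0$.

By Step~1, the posterior law of $t-\hat t$ therefore tends to $N(0,I)$ in total variation, in probability. Since $\vartheta=A(t-\hat t)$ and $A^2=(\theta H)^{-1}$, this is Eq.~\eqref{eq:bvm}. The remaining assertions follow from Lemma~\ref{lem:mu} and the fact that centered normal laws converge in total variation to a nondegenerate one exactly when their covariance matrices converge to its covariance matrix.
\end{proof}

\section*{Appendix B: Complements}

\subsection*{B.1\quad The two unlisted conditions}

Take $d=1$, $x\equiv1$, $\tau=1/2$, $\beta_0=0$, $\cB=[-1,1]$, and $h=1/k$ with $k=\lceil n^{1/3}\rceil$. Let $\varepsilon$ be uniform on $[-1/2,1/2]$ with probability $1/2$, and equal to each of $\pm1$ with probability $1/4$. Then $H=1/2$, $nh^4\to0$ and $nh^2\to\infty$. For a symmetric kernel, $\beta_h^*=0$.

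Both kernels below are symmetric, bounded and continuous, with finite second moment. Their total variation on $[-2k,2k]$ is $O(\log k)$. Let $F$ and $F_n$ be the true and empirical distribution functions of the errors. Integration by parts and Kolmogorov's bound $\|F_n-F\|_\infty=O_p(n^{-1/2})$ give
\[
\sup_{|\beta|\le1}\Big|\frac1n\sum_{i=1}^nK_h(\varepsilon_i-\beta)-\cH_h(\beta)\Big|
=O(k\log k)\,\|F_n-F\|_\infty\toP0 .
\]
Also $\cH_h(0)>0$. Thus conditions (A1)--(A7) of \citet{LLP} hold in both examples. Write $K_0(u)=\max(1-|u|,0)$.

\medskip\noindent\textbf{Example 1 (A prior vanishing at the target).}
Let $K=K_0$, so that $\cH_h(0)\to H$, and let $\pi(\beta)=3\beta^2/2$. Repeat Step~1 with the weight $t^2\,\mathbb I(t\in T_n)$, whose pointwise limit is $t^2$. The posterior density of $t$ is then within $o_p(1)$ in $L^1$ of
\[
\frac{t^2}{1+Z_n^2}\,\phi(t-Z_n;0,1).
\]
The $L^1$ distance from this density to $\phi(t-Z_n;0,1)$ is a positive continuous function of $Z_n=O_p(1)$. Step~2 does not depend on the prior, so Eq.~\eqref{eq:bvm} fails, both with $H$ and with $\cH_h(0)$.

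\medskip\noindent\textbf{Example 2 (A kernel with thin spikes).}
Let the prior be uniform and let
\[
K(u)=c_0\Big\{K_0(u)+\sum_{j\ge2}j^{-1}K_0\big(2^j(|u|-j)\big)\Big\},
\]
where $c_0>0$ is the normalizing constant. For $k\ge2$ we have $K_h(\pm1)=kK(k)=c_0$. By Eq.~\eqref{eq:near} with $\delta=1/2$, it follows that $\cH_h(0)\to(1+c_0)/2\ne H$. Theorem~\ref{thm:bvm} applies through (B7a). The posterior is asymptotically normal with precision $\theta H$, and the statement with precision $\theta\cH_h(\beta_h^*)$ is false.

\subsection*{B.2\quad Priors with unbounded support}

Theorem~\ref{thm:bvm} remains true for any prior probability density on $\R^d$ that is continuous and positive at $\beta_0$, such as a Gaussian. Take for $\cB$ a closed ball around $\beta_0$ on which $\pi$ is bounded. Choose $r>0$ such that $T_n\supset\{\|t\|\le3r\sqrt n\}$ for large $n$.

Since $L_h$ is $1$-Lipschitz, the convex set $\{\Lambda_n\ge e^{-C\sqrt n}\}$ contains the unit ball. If it also contains a point outside $T_n$, then it contains a ball of radius $1/3$ centered at distance $2r\sqrt n$ from the origin. On the other hand, Eq.~\eqref{eq:envelope} gives
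\[
\int_{r\sqrt n\le\|t\|\le3r\sqrt n}\Lambda_n(t)\dd t
=e^{O_p(\sqrt n)}\,O_p\big(n^{d/2}e^{-\kappa r^2n}\big)=o_p\big(e^{-C\sqrt n}\big).
\]
So, with probability tending to one, $\Lambda_n<e^{-C\sqrt n}$ outside $T_n$. On that event the integral of $w_ng_n$ outside $T_n$ is $O(n^{d/2}e^{-C\sqrt n})$. Hence Eq.~\eqref{eq:L1} still holds, and the rest of the proof is unchanged.

\end{document}
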